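# A Regular Link-State Protocol Either Maximizes an Entropy or, Assuming PCP for PPAD, Is PPAD-Hard to Tune Within Any Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, for a broad class of hop-by-hop link-state protocols, which ones allow their link weights to be optimized. The class consists of the *regular* protocols, in which a router keeps one distance label per destination and splits traffic continuously and invertibly. It contains PEFT and DEFT. Suppose such a protocol maximizes a concave "entropy" at each router. Then weights within a factor $1+\varepsilon$ of the optimal maximum link utilization can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. This holds on acyclic networks, and on all networks when forwarding is restricted to downward links. For every other regular protocol, the problem is PPAD-hard for some constant $\varepsilon$. Assuming the PCP conjecture for PPAD, a proof of which was recently announced, it is PPAD-hard within *every* constant factor, on acyclic networks with a constant number of demands. The last result concerns unrestricted forwarding, and it covers downward forwarding when the labels are shortest distances, as in DEFT.

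**Keywords:** Interior gateway protocol, traffic engineering, link weights, network entropy maximization, PPAD, hardness of approximation.

## I. INTRODUCTION

A link-state protocol divides its work between two parties. The routers turn link weights into splitting ratios by a fixed rule. The operator must invert that rule, by finding weights that produce good link loads.

Xu, Chiang and Rexford [1] showed that the choice of rule can make this inversion much easier. Optimizing weights for OSPF is NP-hard [3], and their earlier protocol DEFT [2] led to a non-convex problem. Their protocol PEFT, derived from Network Entropy Maximization (NEM), leads to a convex one. They called this approach "Design For Optimizability." It raises a question about the whole design space: *is entropy maximization the only way to obtain a protocol whose weights can be optimized, even roughly?*

We answer this question for the regular protocols of Sec. II-B. Such a protocol is *entropic* if each router trades path length against a concave function of its splitting ratios and uses the optimal value as its distance label.

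1. Every entropic regular protocol can be tuned to any accuracy in polynomial time, on acyclic networks or with downward forwarding (Theorem 1).
2. Every other regular protocol is PPAD-hard to tune within some constant factor $1+\varepsilon_0$ (Theorem 2).
3. Assuming PCP for PPAD, every non-entropic regular protocol is PPAD-hard to tune within any constant factor (Theorem 3). This is proved for unrestricted forwarding on acyclic networks, and for downward forwarding when the labels are shortest distances.

The third statement is the main result. Near-optimal weights exist in the hard instances, so the obstacle is purely computational. It is present however slightly the protocol departs from an entropic one. For example, it suffices that labels and splitting ratios use exponential penalties with different rates.

**TABLE I.** Finding weights that approach the best maximum link utilization of the protocol (hardness results of this paper in *italics*).

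| | OSPF | Regular, not entropic | Regular, entropic |
|---|---|---|---|
| Example | | DEFT | Downward PEFT |
| Within $1+\varepsilon$ | NP-hard [3] | *PPAD-hard* | Polynomial |
| Within any constant | NP-hard [4] | *PPAD-hard, under the conditions of Theorem 3* | Polynomial |

The closest earlier result is that of Chiesa, Kindler and Schapira [4], who rule out every constant factor for even splitting. They amplify a single-commodity instance by substituting it into its own links, and we borrow that idea. For regular protocols, however, one destination is easy (compare Proposition 2 of [1]), and a network with several destinations cannot simply replace a link. Sec. VI overcomes this obstacle.

Chen, Paparas and Yannakakis [9] asked for a similar dichotomy for markets. They proved hardness for non-monotone utilities combined with linear ones. From them we take the idea of operating an arbitrary non-monotone gadget near a single point. Our way of imposing linear equations through closed families of cycles is inspired by [11]. PPAD-hardness is also known for traffic equilibria whose travel-time functions are part of the input; see [10]. Here the rule is fixed, and the operator controls every weight.

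The positive side assembles known ideas. These are shortest-path weights from linear programming duality [7], which are combined with NEM in [5], fixed-point arguments for tolls [8], and the concavity of recursive labels [6].

Sec. II gives the model. Sec. III shows that a regular protocol either is entropic or contains a one-way amplifier. Sec. IV computes weights for entropic protocols, and Secs. V and VI prove the hardness results. Sec. VII concludes, and the Appendices contain two deferred proofs.

## II. BACKGROUND AND MODEL

### A. Link-State Routing with Distance Labels

A network is a directed graph with $N$ nodes, $E$ links, capacities $c_e$ and demands $D(s,t)$. The operator chooses positive weights $w_e$, which induce loads $f_e$. The maximum link utilization (MLU) is $\max_e f_e/c_e$.

A *protocol* specifies, for each $d\ge1$, a function $A_d:\mathbb R^d\to\mathbb R$ and a function $S_d$ from $\mathbb R^d$ to positive probability vectors. Fix a destination $t$ and set $V_t^t=0$. A router $u$ with $d$ usable links forms the vector $Q$ of *offers* $w_{u,v}+V_v^t$, one for each usable link $(u,v)$. Its *label* is $V_u^t=A_d(Q)$, and it splits its traffic for $t$ in the ratios $S_d(Q)$.

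Following [1], we consider two forms of each protocol.

- In the *unrestricted form*, a link $(u,v)$ is usable if $v$ can reach $t$. We use this form only on acyclic networks.
- In the *downward form*, $(u,v)$ is usable if $v$ is strictly closer to $t$ than $u$ is, in shortest-path distance. This form is loop-free on every network.

### B. Regular Protocols

A protocol is *regular* if the following conditions hold.

**(R1)** Both functions treat the offers symmetrically. $A_d$ is nondecreasing, and $A_1(q)=q$. Adding a constant to all offers adds it to $A_d$ and leaves $S_d$ unchanged.

**(R2)** For some nondecreasing polynomial $\pi$,
$$|A_d(Q)-\min Q|\le\pi(d),\qquad \langle S_d(Q),Q\rangle-\min Q\le\pi(d),$$
and $S_d$ is $\pi(d)$-Lipschitz. Both functions can be evaluated in time polynomial in the input length and the number of output bits.

**(R3)** For each positive probability vector $p$, exactly one $Q$ satisfies $S_d(Q)=p$ and $A_d(Q)=0$. This vector, denoted $G_d(p)$, is locally Lipschitz in $p$.

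PEFT and DEFT are regular, and both have $S_d(Q)_i\propto e^{-Q_i}$. They differ in the label. PEFT has $A_d(Q)=-\ln\sum_i e^{-Q_i}$, which is $d_u^t-\ln\Upsilon_u^t$ in the notation of [1]. DEFT has $A_d(Q)=\min Q$ and uses the downward form.

A protocol is *entropic* if, for each $d$, there is a concave function $H_d$ on positive probability vectors such that
$$A_d(Q)=\min_p\{\langle p,Q\rangle-H_d(p)\},\quad\text{attained at }p=S_d(Q). \tag{1}$$
Shannon entropy gives PEFT. In that case (1) is the per-router form of the Lagrangian of NEM.

Let $\sigma(g)$ be the first coordinate of $S_2(0,g)$. By (R1)–(R3), $\sigma$ is an increasing homeomorphism from $\mathbb R$ onto $(0,1)$, and $\sigma(-g)=1-\sigma(g)$.

### C. Complexity Background

PPAD [18] is the class of search problems that captures the computation of approximate Brouwer fixed points. We reduce from PURE-CIRCUIT [12].

An instance has $m$ variables with values in $\{0,1,\bot\}$. Each variable is the output of exactly one gate, and each gate involves three distinct variables.

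- A NOR gate must output 1 if both inputs are 0. It must output 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.

Write $j\to i$ if $j$ is an input of the gate that outputs $i$. The *degree* of a variable is the number of these arcs at it. Satisfying all gates is PPAD-hard even with degree at most 4 [12, Theorem 2.1 and Remark 2]. Theorem 3 needs the robust version.

**Hypothesis (PCP for PPAD):** There are constants $\delta>0$ and $\Delta$ such that, for circuits of degree at most $\Delta$, it is PPAD-hard to find an assignment that violates at most a $\delta$ fraction of the gates.

This was conjectured for generalized circuits in [13] and shown equivalent to its PURE-CIRCUIT form in [14]. The choice among the usual logic gates affects only the constants. A proof has been announced in the preprint [15]. We keep it as an explicit hypothesis.

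## III. THEORETICAL FOUNDATION: ENTROPY OR AMPLIFICATION

### A. A Test for Entropy

By Rademacher's theorem, $G_d$ is differentiable almost everywhere. The following condition has the form of the Gibbs–Duhem relation of thermodynamics.

**Lemma 1:** Suppose a regular protocol satisfies
$$\langle p,\,DG_d(p)\,\dot p\rangle=0 \tag{2}$$
for every $d$, every point $p$ at which $G_d$ is differentiable, and every $\dot p$ whose coordinates sum to zero. Then the protocol is entropic.

*Proof:* Drop the index $d$ and put $H(p)=\langle p,G(p)\rangle$. This function is locally Lipschitz, and by (2) its derivative is $\dot p\mapsto\langle G(p),\dot p\rangle$ almost everywhere. Since $G$ is locally Lipschitz, $H$ is differentiable everywhere and has this locally Lipschitz derivative.

Let $p=S(Q)$ and $p'=S(Q')$. From $Q=G(p)+A(Q)\mathbf 1$ and the same identity for $Q'$,
$$\langle p,Q'-Q\rangle-\big(A(Q')-A(Q)\big)=H(p')+\langle p-p',G(p')\rangle-H(p).$$
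As $Q'\to Q$, the right side is $O(\|p'-p\|^2)=O(\|Q'-Q\|^2)$. Hence $\nabla A=S$.

Now fix a positive $p$. The function $\langle p,Q\rangle-A(Q)$ is invariant under adding a constant to all offers. By (R2), it is at least $(\min p)(\max Q-\min Q)-\pi(d)$, so it attains its minimum. At a minimizer $S(Q)=p$, and the value is $H(p)$. Thus $H$ is a minimum of affine functions and is concave. Also $A(Q)\le\langle p,Q\rangle-H(p)$ for all $p$ and $Q$, with equality when $p=S(Q)$. ∎

Conversely, (1) makes $A_d$ concave with the continuous supergradient $S_d$. So every entropic regular protocol has $\nabla A_d=S_d$. In particular, a regular protocol with $A_d=\min$ is never entropic.

**Proposition 1:** Suppose a regular protocol splits in proportion to $\Gamma(Q_i-\min Q)$, for a positive, continuously differentiable $\Gamma$. It is entropic if and only if it is PEFT, up to the unit of length and an additive constant in each $A_d$.

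*Proof:* See Appendix A. ∎

### B. A One-Way Amplifier

A *device* is the following acyclic network. Its source has two branches. One goes directly to the sink. The other enters a series of $k$ stages that ends at the sink, and each stage consists of $d$ parallel branches. Every branch is a two-link path through its own middle node. Consequently, each link is the only path between its endpoints.

A *circulation* is a signed link vector that is conserved at every node. Let $\varphi$ be a unit source-to-sink flow that is positive on all links. Let $W(\varphi)$ be the link vector that places $G(p)$ on the links leaving each node, where $p$ is that node's vector of splitting ratios under $\varphi$. If weights $w$ induce $\varphi$, then $w_{u,v}=W(\varphi)_{u,v}+V_u-V_v$ by (R3). Therefore
$$\langle w,z\rangle=\langle W(\varphi),z\rangle\quad\text{for every circulation }z. \tag{3}$$

If $W$ is differentiable at $\varphi^\circ$, define $J(z,z')=\langle z,DW(\varphi^\circ)z'\rangle$ for circulations $z$ and $z'$. It measures how moving flow along $z'$ changes the total weight along $z$.

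**Lemma 2:** Fix a non-entropic regular protocol, a real $\mu$ and $\zeta>0$. There are a device, a positive unit flow $\varphi^\circ$ at which $W$ is differentiable, and rational circulations $z^{\rm out},z^{\rm in}$ such that
$$|J(z^{\rm out},z^{\rm in})-\mu|\le\zeta,$$
while $J(z^{\rm out},z^{\rm out})$, $J(z^{\rm in},z^{\rm out})$ and $J(z^{\rm in},z^{\rm in})$ have absolute value at most $\zeta$.

*Proof:* By Lemma 1, there are $d$, $p$ and $\dot p$ with $\gamma=\langle p,DG_d(p)\dot p\rangle\ne0$. Choose $r\in(0,1)$ such that $G_2$ is differentiable at $(r,1-r)$. Let $\varphi^\circ$ send $r$ into the stages and split it by $p$ in each stage.

Define two circulations. The first, $\alpha$, removes one unit from the direct branch and sends it through the stages in the ratios $p$. The second, $\beta$, puts $\dot p_i$ on branch $i$ of every stage.

Moving along $\alpha$ changes only the ratios at the source. So $J(\alpha,\alpha)$ is independent of $k$, and $J(\beta,\alpha)=0$. Moving along $\beta$ changes only the ratios in the stages, each at rate $\dot p/r$. So $J(\alpha,\beta)=k\gamma/r$ and $J(\beta,\beta)=O(k)$.

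Take $z^{\rm out}=k^{-1/4}\alpha$ and $z^{\rm in}=(\mu r/\gamma)k^{-3/4}\beta$. Then $J(z^{\rm out},z^{\rm in})=\mu$, and the other three values are $O(k^{-1/2})$. Choose $k$ large, and then approximate both circulations by rational ones. ∎

## IV. LINK WEIGHT COMPUTATION FOR ENTROPIC PROTOCOLS

### A. A Box That Contains Good Weights

This subsection applies to every regular protocol, in either form. Let $\tilde c$ be a rational vector such that the demands can be routed with loads at most $\tilde c$, for instance the necessary capacities of [1]. Let $\eta>0$, and let $\bar D$ be the total demand.

Among routings with loads at most $\tilde c$, let $f^*$ minimize $\sum_e f_e$. Let $\lambda$ be the multipliers of the load constraints. By duality, $f^*$ minimizes $\langle\mathbf 1+\lambda,f\rangle$ over all routings. Scale $\mathbf 1+\lambda$ to an integer vector $\ell^\circ$, number the nodes $1,\dots,N$, and put
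$$\ell_{u,v}=N\ell^\circ_{u,v}+u-v\ge1.$$
Then $f^*$ also minimizes $\langle\ell,f\rangle$. For each $t$, the finite $\ell$-distances to $t$ are distinct integers, because they differ modulo $N$.

Set $X=3N\pi(E)\bar D$ and $B=\lceil(X+1)/\eta\rceil+2$. We search over the weights
$$w=NB\,\ell+y,\qquad y\in[0,B]^E,$$
and write $f(y)$ for the induced loads. The vector $y$ adds less than $NB$ to any simple path. Hence the usable links are the same throughout the box. By (R1) and (R2), $f(y)$ is Lipschitz, with a constant $\kappa\ge1$ of polynomial bit length.

By (R2), each label is within $N\pi(E)$ of the shortest distance. At each router, the mean offer exceeds the label by at most $2\pi(E)$. So the mean path length of each demand exceeds its shortest distance by at most $3N\pi(E)$, which gives $\langle w,f(y)\rangle\le\langle w,f^*\rangle+X$. Since $\langle\ell,f(y)\rangle\ge\langle\ell,f^*\rangle$, the vector $F(y)=f(y)-f^*-\eta\mathbf 1$ satisfies
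$$\langle y,F(y)\rangle\le X-\eta\sum_e y_e. \tag{4}$$

Let $r(y)=\operatorname{clip}(y+F(y))-y$, where clipping is to the box.

**Lemma 3:** Let $\zeta=\min\{1,\eta,1/(E(B+\bar D+\eta))\}$. If $\|r(y)\|_\infty\le\zeta$, then $f(y)\le\tilde c+2\eta\mathbf 1$. Such a $y$ exists.

*Proof:* For each link, either $F_e\ge-\zeta$ or $y_e\le\zeta$. Hence $\langle y,F\rangle\ge-E\zeta(B+\bar D+\eta)\ge-1$. By (4), every $y_e\le B-2$. Then $r_e\le\zeta$ forces $F_e\le\zeta\le\eta$. Brouwer's theorem gives a point with $r(y)=0$. ∎

For every regular protocol, the infimum of the MLU over all weights therefore equals the multi-commodity optimum. Approximation factors may refer to either quantity.

### B. The Algorithm

For an entropic protocol, each $A_d$ is concave and nondecreasing, with gradient $S_d$. Each label $V_s^t$ is therefore concave in $y$. By the chain rule, $\partial V_s^t/\partial w_e$ is the fraction of the demand $(s,t)$ that crosses $e$. Thus
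$$\Psi(y)=\sum_{s,t}D(s,t)V_s^t-\langle y,f^*+\eta\mathbf 1\rangle$$
is concave with gradient $F$.

Since $\langle F,r\rangle\ge\|r\|_2^2$, the feasible step from $y$ to $y+r/\kappa$ raises $\Psi$ by at least $\|r\|_2^2/(2\kappa)$. Any point whose value is within $\zeta^2/(2\kappa)$ of the maximum thus satisfies Lemma 3. The ellipsoid method [16] finds such a point in polynomial time, which proves the following.

**Theorem 1:** Consider an entropic regular protocol, in downward form on any network or in unrestricted form on an acyclic network. Weights with loads at most $\tilde c+2\eta\mathbf 1$ can be computed in time polynomial in the input size and $\log(1/\eta)$. In particular, the optimal MLU can be approached within $1+\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

## V. HARDNESS OF NEAR-OPTIMAL WEIGHTS

Fix a non-entropic regular protocol and a circuit of degree at most $\Delta$. We build an acyclic network $\mathcal N_0$. All constants in this section depend only on the protocol and $\Delta$.

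### A. Encoding the Gates

Each variable $i$ will have a *player*, which is a demand with exactly two paths. Let $g_i$ be the length of its second path minus that of its first. Its share on the first path is $\xi_i=\sigma(g_i)$.

Fix an integer $\tau$ with $\sigma(\tau)\ge0.9$. Define affine targets
$$\hat g_i=\begin{cases}20\tau(0.5-\xi_j-\xi_{j'})&\text{for the output of NOR}(j,j'),\\ 20\tau(\xi_j-0.3)&\text{for the first output of PURIFY}(j),\\ 20\tau(\xi_j-0.7)&\text{for the second output of PURIFY}(j).\end{cases}$$
Let $\mu_{ij}=\pm20\tau$ be the coefficient of $\xi_j$ in $\hat g_i$.

To *decode* a weight vector, compute each $g_i$ within $\tau$. Assign 1 if the result is at least $2\tau$, assign 0 if it is at most $-2\tau$, and assign $\bot$ otherwise.

A variable decoded as 1 has $\xi_i\ge0.9$, and one decoded as 0 has $\xi_i\le0.1$. Suppose that
$$|g_i-\hat g_i|\le\tau. \tag{5}$$
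Then $\hat g_i\ge4\tau$ decodes as 1, and $\hat g_i\le-4\tau$ decodes as 0. Substituting into the targets shows that a gate is satisfied whenever its outputs obey (5). For PURIFY with an arbitrary input, $\xi_j\ge0.5$ makes the first output 1, and $\xi_j\le0.5$ makes the second output 0.

### B. The Network

The construction uses large integers $n$ and $\Lambda$ and rationals $\theta_i\in(0,1)$. They are chosen in the proof of Lemma 4.

*Devices.* For each arc $j\to i$, take a separate device from Lemma 2, with $\mu=\mu_{ij}$ and $\zeta=\tau/(4\Delta)$. Give it a demand of volume $n^2$ from its source to its sink.

Let $z_i$ be the circulation that equals $nz^{\rm out}$ on the devices of arcs entering $i$ and $nz^{\rm in}$ on the devices of arcs leaving $i$. We take $n$ to be a multiple of all denominators, so $z_i$ is integral.

*Taps.* For each $i$, add a node with a link to the source of every device at $i$. These links and devices form a connected graph.

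Traverse each link $e$ of this graph once forward and once backward, and $|z_i(e)|$ more times in the direction given by the sign of $z_i(e)$. The traversals are balanced at every node, so they can be ordered into a closed walk. Insert a one-node path between any two cyclically consecutive steps in the same direction. This gives a cyclic sequence of *taps*
$$P_1^+,P_1^-,\dots,P_\nu^+,P_\nu^-,\qquad \nu\ge2.$$
Each tap is a single link or a single node. The tap $P_l^+$ runs from a node $u_l$ to a node $v_l$, and $P_l^-$ runs from $u_{l+1}$ to $v_l$, with indices modulo $\nu$. As link vectors,
$$\sum_l(P_l^+-P_l^-)=z_i. \tag{6}$$

*Rings.* The ring of $i$ has a new hub $h$, new nodes $s_l$ and $t_l$, and the links
$$(s_l,u_l),\quad(v_l,t_l),\quad(s_l,h),\quad(h,t_l).$$
Its demands are $(s_l,t_l)$, whose tap is $P_l^+$, and $(s_{l+1},t_l)$, whose tap is $P_l^-$. Each has exactly two paths, the first through its tap and the second through the hub. The demand $(s_1,t_1)$ is the player and has volume 1. All other ring demands have volume $\Lambda$.

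*Capacities.* We define a reference routing. Each device demand follows a positive rational unit flow within $n^{-2}$ of $\varphi^\circ$. The demand $(s_2,t_1)$ of ring $i$ sends the fraction $\theta_i$ through its tap. Every other ring demand splits evenly. The capacity of each link is its reference load.

The network is acyclic, and its optimal MLU is at most 1. Once the constants are fixed, every node has a bounded number of ancestors and descendants.

### C. Analysis

Call a variable $i$ *$\eta$-sound* if the following quantities are all within $\eta$ of their reference values:

- the link loads and demand volumes of the devices at $i$;
- the link loads and demand volumes of the rings of $i$ and of its neighbors in the circuit.

We allow perturbed volumes for use in Sec. VI. To cover the downward form, define a *pruning* to be any deletion of usable links, separately for each destination, that keeps all links on shortest paths.

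**Lemma 4:** The constants $n$, $\theta_i$, $\Lambda$ and $\eta>0$ can be chosen so that every $\eta$-sound variable obeys (5). Thus a gate whose outputs are $\eta$-sound is satisfied by the decoded assignment. This holds for arbitrary real weights in the unrestricted form, and for positive weights under any pruning.

*Proof:* Under a pruning, a player's shorter path is always usable, so its share on that path can only increase. The implications of Sec. V-A therefore remain valid, with $\xi_i$ the actual share. Put $x_i=\xi_i-\frac12$.

*Step 1: A ring copies its player's deviation.* The link $(h,t_l)$ carries only the two demands that end at $t_l$. The link $(s_l,h)$ carries only the two that start at $s_l$. Within each such pair, the deviations of the tap traffic from the reference cancel up to $O(\eta)$.

Going around the ring from the player, the deviation is $x_i+O(\nu\eta)$ on each $P_l^+$ and $-x_i+O(\nu\eta)$ on each $P_l^-$. By (6), the ring changes the loads on device links by $x_iz_i+O(\nu^2\eta)$. We choose $\eta$ last, small enough that the total of these errors on any link is at most 1.

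*Step 2: The devices compensate.* On the device of an arc $j\to i$, the only other traffic comes from rings $i$ and $j$. Since the total loads are close to the reference, the device's own unit flow is
$$\varphi=\varphi^\circ-\frac{x_iz^{\rm out}+x_jz^{\rm in}}{n}+O(n^{-2}).$$
For large $n$ this flow is positive, so no link of the device is pruned and (3) applies. For $z\in\{z^{\rm out},z^{\rm in}\}$, differentiability gives
$$-n\langle w,z\rangle=-n\langle W(\varphi^\circ),z\rangle+x_iJ(z,z^{\rm out})+x_jJ(z,z^{\rm in})+o(1),$$
uniformly as $n\to\infty$. Sum over the devices at $i$, and fix $n$ so that the $o(1)$ terms total at most $\tau/4$. Lemma 2 then gives
$$\Big|-\langle w,z_i\rangle-b_i-\sum_{j\to i}\mu_{ij}\xi_j\Big|\le\frac\tau2, \tag{7}$$
where $b_i$ is a constant independent of $w$.

*Step 3: The ring returns this quantity to its player.* For the demand with tap $P_l^\pm$, let $g_l^\pm$ be the length of its hub path minus the length of its tap path. All ring links cancel in the alternating sum. So (6) gives
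$$\sum_l(g_l^+-g_l^-)=-\langle w,z_i\rangle. \tag{8}$$

By Step 1, each demand of volume $\Lambda$ has a tap share within $O(1/\Lambda)$ of its reference share. For large $\Lambda$ it uses both paths. Hence $g_1^-$ tends to $\sigma^{-1}(\theta_i)$ as $\Lambda\to\infty$, and all the other gaps except the player's tend to 0.

Choose $\theta_i$ so that $b_i+\sigma^{-1}(\theta_i)$ is within $\tau/4$ of the constant term of $\hat g_i$. Then choose $\Lambda$ so that the errors in these limits total at most $\tau/4$. Since $g_i=g_1^+$, equations (7) and (8) yield (5).

Variables have finitely many local types, so only finitely many constants are needed. ∎

**Theorem 2:** For every non-entropic regular protocol, in either form, there is $\varepsilon_0>0$ for which the following is PPAD-hard. Given an acyclic network whose optimal MLU is at most 1, find weights with MLU at most $1+\varepsilon_0$.

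*Proof:* Suppose $f\le(1+\varepsilon_0)c$ in $\mathcal N_0$. Both $f$ and $c$ route the demands, so $f-c$ is a circulation.

For a link $e=(u,v)$, consider the set consisting of $u$ and its ancestors. No link enters this set, so $f-c$ sums to zero over the links leaving it. These links include $e$ and have bounded total capacity. Hence $|f_e-c_e|=O(\varepsilon_0)$. For small $\varepsilon_0$, every variable is $\eta$-sound, and decoding solves the circuit. ∎

## VI. HARDNESS OF EVERY CONSTANT FACTOR

We now feed the overload of one copy of the construction into further copies, so that the overloads multiply. Two things must be arranged. All commodities of an inner copy must receive excess traffic at the same time. Also, no commodity may be able to leave through another's exit and return to its own route later.

A *unit network* is an acyclic network with distinct terminals $({\rm in}_q,{\rm out}_q)$, whose pairs are called *lanes*. No link enters an ${\rm in}_q$ or leaves an ${\rm out}_q$. One unit per lane can be routed within the capacities.

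Secs. VI-A to VI-C concern the unrestricted form. We use a consequence of (R1), which follows by backward induction.

**Cut-node rule:** If all paths from $u$ to $t$ pass through a node $v\ne u$, then $V_u^t=V_u^v+V_v^t$, and $u$ splits its traffic for $t$ as it would for $v$.

### A. A Block with a Constant Number of Lanes

Say that two destinations of $\mathcal N_0$ conflict if the source of some demand can reach both. The conflict graph has bounded degree, so we can color it greedily with a constant number $T\ge2$ of colors.

For each color $q$, add nodes ${\rm in}_q$ and ${\rm out}_q$. For each demand $(s,t)$ whose destination has color $q$, add a link $({\rm in}_q,s)$ of capacity $D(s,t)$. Join each destination $t$ of color $q$ to ${\rm out}_q$ by a link of capacity $\sum_sD(s,t)$. Add a direct link $({\rm in}_q,{\rm out}_q)$ whose capacity pads all lanes to a common volume $O(m)$.

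Dividing all capacities by this volume gives a unit network $\mathcal N$, which we call the *block*. Its paths have at most $L$ links, for a constant $L$.

**Lemma 5:** There is a constant $\varepsilon>0$ with the following property. Let $f$ be the loads of $\mathcal N$ with one unit per lane. If
$$\sum_e(f_e-c_e)^+\le2\varepsilon\sum_ec_e, \tag{9}$$
then decoding violates at most a $\delta$ fraction of the gates.

*Proof:* Work at the scale before division, where $\sum_ec_e=O(m)$. Traffic of lane $q$ that enters $s$ from ${\rm in}_q$ can reach only one destination $t$ of color $q$. By the cut-node rule, it behaves as the demand $(s,t)$ of $\mathcal N_0$, with volume equal to the load on $({\rm in}_q,s)$.

Let $a(v)$ be the number of links on a longest path ending at $v$. Since $f-c$ is a circulation,
$$\sum_{(u,v)}\big(a(v)-a(u)\big)(f_{u,v}-c_{u,v})=0.$$
All coefficients lie in $[1,L]$. So (9) gives $\sum_e|f_e-c_e|=O(\varepsilon m)$, and only $O(\varepsilon m/\eta)$ links deviate by more than $\eta$. Each such link affects the soundness of a bounded number of variables. There are at least $m/2$ gates, so Lemma 4 proves the claim for small $\varepsilon$. ∎

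Call a copy of the block *solved* if its weights satisfy (9).

### B. Bringing Overloaded Lanes Together

We use hypergraphs of large girth and small independence ratio, in the manner of Erdős and Hajnal [17]. A *cycle* of length $r\ge2$ consists of distinct elements $v_1,\dots,v_r$ and distinct tuples $h_1,\dots,h_r$, with $v_i,v_{i+1}\in h_i$ cyclically.

**Lemma 6:** For every $T\ge2$ and $\rho\in(0,1]$, there are a finite set $U$, a family of $T$-tuples of distinct elements of $U$, an integer $\chi$, and a *time* in $\{1,\dots,\chi\}$ for each tuple, such that:

1. every subset of at least $\rho|U|$ elements contains a tuple;
2. intersecting tuples have different times;
3. there is no cycle of length at most $\chi$.

*Proof:* See Appendix B. ∎

Build a unit network $\mathcal F_\rho$ with one lane for each $v\in U$ and one block for each tuple. Lane $v$ visits the blocks of its tuples in order of time, along connecting links of capacity 1. If $v$ is the $q$th entry of a tuple, it uses lane $q$ of that block.

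A path from ${\rm in}_v$ to ${\rm out}_v$ visits at most $\chi$ blocks, at increasing times. If it ever changed lanes, its lane changes would form a closed walk through distinct tuples. That walk would contain a cycle of length at most $\chi$, so no such path changes lanes.

By the cut-node rule, each block therefore behaves exactly as $\mathcal N$. Its lanes carry the volumes of the $T$ lanes in its tuple.

### C. Substituting a Unit Network into Links

Let $\mathcal F$ and $\mathcal B$ be unit networks. Suppose $\mathcal B$ has lanes $1,\dots,M$, and paths of $\mathcal F$ have at most $L'$ links. The *level* of a link of $\mathcal F$ is the number of links on a longest path ending with it. Levels strictly increase along paths.

Define $\mathcal F\circ\mathcal B$ as follows. It has a node $(u,x)$ for each node $u$ of $\mathcal F$ and each *layer* $x\in\{1,\dots,M\}^{L'}$. Each lane of $\mathcal F$ gives one lane in each layer.

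A *line in direction $l$* is a set of layers $x^1,\dots,x^M$ that agree outside coordinate $l$, where $x^i$ has $l$th coordinate $i$. For each link $e=(u,v)$ of level $l$ and each line in direction $l$, insert a copy of $\mathcal B$ with its capacities multiplied by $c_e$. Join $(u,x^i)$ to the copy's ${\rm in}_i$, and join its ${\rm out}_i$ to $(v,x^i)$, by links of capacity $c_e$. The result is a unit network.

**Lemma 7:** Under any weights on $\mathcal F\circ\mathcal B$, each layer routes its lanes as $\mathcal F$ does under certain *effective weights*. These can be computed to any precision in polynomial time. Each inserted copy routes as $\mathcal B$ does, with the volume of lane $i$ equal to the load on $e$ in layer $x^i$.

*Proof:* A path can change coordinate $l$ only while crossing a copy of $\mathcal B$ inserted at level $l$, and it does so at most once. A path that starts and ends in layer $x$ therefore never changes layers. Whenever it enters a copy at ${\rm in}_i$, it leaves at ${\rm out}_i$.

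The cut-node rule now shows that this traffic is split inside the copy as lane $i$ of $\mathcal B$. It also shows that the offer seen by $(u,x^i)$ is the label of $(v,x^i)$ plus
$$w_{(u,x^i),{\rm in}_i}+V_{{\rm in}_i}^{{\rm out}_i}+w_{{\rm out}_i,(v,x^i)}.$$
This quantity does not depend on the final destination. It is the effective weight of $e$ in layer $x^i$.

Finally, (R1) makes $A_d$ nonexpansive in the maximum norm. Rounding errors in the labels therefore only add along paths. ∎

Fix a target factor $R\ge1$. Let $\mathcal B(0,\rho)$ be a single link of capacity 1. For $j\ge1$, let $Z$ be the number of blocks in $\mathcal F_{\rho/2}$, and define
$$\mathcal B(j,\rho)=\mathcal F_{\rho/2}\circ\mathcal B(j-1,\rho'),\qquad \rho'=\frac{\rho\,\varepsilon}{2RZ}.$$
For fixed $j$, $\rho$ and $R$, this network has size $O(m^j)$. Its number of lanes and its path lengths are bounded independently of $m$. Its *blocks* are those of all its layers, with their effective weights, together with the blocks of the inserted copies.

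**Lemma 8:** Suppose that at least a $\rho$ fraction of the lanes of $\mathcal B(j,\rho)$ carry volume at least $b\ge1$. If the MLU is at most $R$ and no block is solved, then $b(1+\varepsilon)^j\le R$.

*Proof:* We use induction on $j$. The case $j=0$ is immediate.

For $j\ge1$, call a lane *heavy* if it carries at least $b$. In at least a $\rho/2$ fraction of the layers, at least a $\rho/2$ fraction of the lanes are heavy. By Lemma 6, each such layer has a block whose $T$ lanes are all heavy.

Let $f$ be the loads that this block would have with one unit per lane. Splitting ratios do not depend on volumes, so its actual loads are at least $bf$. The load of each of its links $e$ crosses an entry link of capacity $c_e$. Hence $f_e\le Rc_e$. Since the block is not solved,
$$2\varepsilon\sum_ec_e<\sum_e(f_e-c_e)^+\le\varepsilon\sum_ec_e+R\sum_{e:\,f_e\ge(1+\varepsilon)c_e}c_e.$$
So the links whose actual load is at least $b(1+\varepsilon)c_e$ hold at least an $\varepsilon/R$ fraction of the block's total capacity.

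Choose a layer uniformly, one of the $Z$ blocks uniformly, and a link $e$ of that block with probability proportional to $c_e$. With probability at least $\rho'$, this link carries at least $b(1+\varepsilon)c_e$. Some fixed link $e$ of $\mathcal F_{\rho/2}$ therefore carries this much in at least a $\rho'$ fraction of the layers.

The lines in the direction of $e$'s level partition the layers, so the same fraction is reached on one line. In the copy of $\mathcal B(j-1,\rho')$ inserted there, at least a $\rho'$ fraction of the lanes carry at least $b(1+\varepsilon)$, after division by $c_e$. The induction hypothesis completes the proof. ∎

### D. The Main Theorem

**Theorem 3:** Assume PCP for PPAD. For every non-entropic regular protocol in unrestricted form and every $R>1$, there is a constant $C$ for which the following is PPAD-hard.

> Given an acyclic network with at most $C$ demands, no path of more than $C$ links, and optimal MLU at most 1, find weights with MLU at most $R$.

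The same holds in the downward form when $A_d=\min$, and in particular for DEFT.

*Proof:* Choose $j$ with $(1+\varepsilon)^j>R$. Construct $\mathcal B(j,1)$, with one unit of demand per lane. Weights with MLU at most $R$ exist by Lemma 3.

Given such weights, Lemma 8 with $b=1$ shows that some block is solved. Decode all of the polynomially many blocks, using Lemma 7, and return the assignment that violates the fewest gates. By Lemma 5, it violates at most a $\delta$ fraction.

Now suppose that $A_d=\min$ and the form is downward. Labels are then shortest distances, and effective weights are positive shortest-path lengths.

Within lane $i$ of an inserted copy, distances to the final destination and to ${\rm out}_i$ differ by a constant. The copy thus runs the downward form of $\mathcal B$.

Within a layer, an entry link may be unusable. This never happens when the corresponding link of $\mathcal F$ lies on a shortest path under the effective weights. So each layer, and each block in it, runs under a pruning. Lemma 4, and hence Lemma 5, holds under any pruning. The splitting ratios remain independent of the volumes, so Lemma 8 also applies. ∎

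## VII. CONCLUDING REMARKS

In [1], entropy maximization was a method for discovering one good protocol. Among regular protocols, Theorems 1 and 2 show that it describes exactly those that can be tuned to arbitrary accuracy in polynomial time, unless every PPAD problem can be solved in polynomial time. Under the conditions of Theorem 3, accepting a large constant loss does not enlarge this class.

Proposition 1 also gives a computational counterpart to the uniqueness of the exponential penalty discussed in [1]. Among regular protocols that split in proportion to a smooth penalty of the gap, only PEFT, up to units and offsets, escapes these hardness results. Its path-counting term $\Upsilon$ is as necessary as its exponential.

The results are worst-case, and the constants in Theorem 3 grow very rapidly with $R$. We have not treated protocols with several independent labels per destination, or the unrestricted form on networks with cycles. It remains open whether Theorem 3 extends to the downward form for all labels, and whether DEFT admits a polylogarithmic approximation.

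## APPENDICES

### A. Proof of Proposition 1

If the protocol is entropic, then $S_3=\nabla A_3$. The Jacobian of $S_3$ is therefore symmetric wherever $S_3$ is continuously differentiable. At $Q=(0,x,y)$ with $x,y>0$, this gives
$$\Gamma(x)\Gamma'(y)=\Gamma(y)\Gamma'(x).$$
So $\Gamma(h)=\Gamma(0)e^{-ah}$ for a constant $a$, which is positive by (R2). Integrating $\nabla A_d=S_d$ gives
$$A_d(Q)=-\frac1a\ln\sum_ie^{-aQ_i}+\text{const}_d.$$
Conversely, these functions satisfy (1), with $H_d$ equal to Shannon entropy divided by $a$, minus $\text{const}_d$. ∎

### B. Proof of Lemma 6

Put $a=\lceil(2/\rho)^T\rceil$ and $\chi=4aT^2$. For large $n$, draw $an$ tuples independently and uniformly from $\{1,\dots,n\}^T$.

A fixed set of at least $\rho n/2$ elements contains no tuple with probability at most $e^{-n}$. By a union bound over the $2^n$ sets, every such set contains a tuple with probability tending to 1.

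The expected number of cycles of length $r$ is at most $n^r(an)^r(T^2/n^2)^r$, which is independent of $n$. The expected number of tuples with a repeated entry is also bounded. So, with probability tending to 1, there are at most $n/4$ such tuples and cycles of length at most $\chi$. Fix an outcome with both properties.

Delete one element from each of these tuples and cycles. Also delete every element that lies in more than $4aT$ tuples; there are at most $n/4$ of them. Let $U$ be the set of remaining elements, and keep the tuples contained in $U$.

Since $|U|\ge n/2$, property 1 holds. Property 3 holds by construction. Each remaining tuple meets fewer than $\chi$ others, so greedy coloring gives the times required by property 2. ∎
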